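# Global Oracle Property of the Mixed-Effects Outcome-Adaptive Lasso without Correct Specification or Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mixed-effects outcome-adaptive lasso selects covariates for the group-level propensity score under partial interference. Its oracle property is known for some local minimizer, in fixed dimension, when the model without instrumental variables is correct. Deleting an instrument, however, generally makes that model incorrect, and we show that it can even leave the best-fitting parameter non-unique. In this paper, we prove an oracle property for every global minimizer under any treatment mechanism satisfying positivity. The best-fitting parameter may be non-unique, may lie on the boundary, and may have a singular Hessian. With $m$ groups, the number $s$ of relevant covariates need only satisfy $s\log^4m=o(m)$, which is optimal up to the logarithmic factor. The proof combines a leave-one-group-out expansion of the profile likelihood with a Gaussian inequality that is uniform over all drifts. The oracle property carries over to inverse probability weighting estimators. We also show that it does not guarantee their consistency when an instrument is present.

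**Keywords:** Causal inference; Model misspecification; Oracle property; Partial interference; Variable selection.

## 1 Introduction

In many observational studies, a person's outcome responds to the treatments of others in the same household, school or village. Partial interference describes this situation by confining such effects to known groups [1]. Hudgens and Halloran [2] defined causal effects in this setting. Tchetgen Tchetgen and VanderWeele [3] estimated them by inverse probability weighting (IPW), with a mixed-effects logistic model for the treatment vector of a group.

The weights become unstable when the model includes instrumental variables, which predict the treatment but not the outcome. Shortreed and Ertefaie [4] introduced the outcome-adaptive lasso (OAL), a variant of the adaptive lasso [5], to remove them. Baldé [6] proved the oracle property of an elastic-net version in fixed dimension. Tang et al. [7] handled very many candidates by screening, and proved selection consistency under a correct logistic model. Nakashima, Okazaki and Kawano [8] extended the OAL to the mixed-effects model. Their Proposition 1 states that some local minimizer has the oracle property, provided that the dimension is fixed, the reduced model is correct, and the information matrix is nonsingular.

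That result leaves three gaps. The estimator is defined as a global minimizer of a nonconvex criterion, so it need not be the local minimizer in the statement. The number of covariates cannot grow. Most importantly, logistic models are not preserved when a predictor is omitted [9], so the assumption on the reduced model generally fails when there is an instrument to remove.

General theory for penalized likelihood does not close these gaps. Oracle results in fixed or growing dimension, including those for mixed models, expand the criterion around a target with nonsingular curvature [10–13]. Under misspecification, the target is replaced by a unique, nondegenerate pseudo-true value [14, 15]. Results for all stationary points rely on restricted strong convexity [16]. For a misspecified mixed model, such a target need not exist.

In this paper, we compare the OAL directly with the oracle maximum likelihood estimator, without assuming that either converges. We show that they are asymptotically equivalent at whatever rate the oracle concentrates, even when the number of relevant covariates is almost proportional to the number of groups. To our knowledge, no oracle property of this kind was previously available for a mixed model, even in fixed dimension. Our Gaussian inequality is a quantitative form of the conditioning argument by which Kim and Pollard [17] proved uniqueness of the maximizer of a Gaussian process; see also Cox [18]. Our expansion uses the leave-one-out method of El Karoui et al. [19].

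Section 2 sets out the notation and the IPW estimator. Section 3 states the oracle property and discusses tuning. Section 4 treats the consequences for IPW, and Section 5 concludes. The conditions and proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation

We observe $m$ independent and identically distributed groups $O_i=(X_i,A_i,Y_i)$. Member $j\le n_i$ of group $i$ has covariates $X_{ij}\in\mathbb R^p$, treatment $A_{ij}\in\{0,1\}$ and outcome $Y_{ij}$. The distribution and the dimension may change with $m$.

As in [4, 8], the covariates are divided into confounders $\mathcal C$, outcome predictors $\mathcal P$, instruments $\mathcal I$ and spurious variables $\mathcal S$. Put $\mathcal A=\mathcal C\cup\mathcal P$ and $s=|\mathcal A|$. An unpenalized intercept may be included in $\mathcal A$. Let $Z_i$ be the $n_i\times s$ matrix with rows $Z_{ij}=X_{ij,\mathcal A}$.

We write $\|\cdot\|$ for Euclidean and operator norms. The letters $c,C$ denote positive constants that do not depend on $m$.

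### 2.2 Estimands and Inverse Probability Weighting

Let $\pi(\cdot;\theta)$ be the law of independent Bernoulli treatments with probability $\theta\in(0,1)$. Let $\mu_{a\theta}$ be the expected group average of the potential outcome when a member receives treatment $a$ and the others are treated according to $\pi$. The direct effect is $\mu_{1\theta}-\mu_{0\theta}$, and the indirect and total effects are similar contrasts [2].

The working propensity score, with $v=\sigma^2\ge0$, is
$$
f(a\mid X_i;\beta,v)=\mathbb E_{b\sim N(0,v)}\prod_{j=1}^{n_i}\operatorname{expit}\{(2a_j-1)(X_{ij}^\top\beta+b)\}.
$$
The Hájek estimator of $\mu_{a\theta}$ at the parameter $\psi=(\beta,v)$ is
$$
\hat Y(a;\theta,\psi)=\frac{\sum_{i,j}w_{ij}Y_{ij}}{\sum_{i,j}w_{ij}},\qquad
w_{ij}=\frac{\mathbf 1\{A_{ij}=a\}\pi(A_{i(-j)};\theta)}{n_if(A_i\mid X_i;\psi)},
$$
where $A_{i(-j)}$ omits member $j$.

## 3 Global Oracle Property

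Section 3.1 gives the main result, and Section 3.2 specializes it to the case of a regular target. Section 3.3 concerns the tuning parameter.

### 3.1 Outcome-Adaptive Lasso under an Arbitrary Treatment Mechanism

The mixed-effects OAL of [8] minimizes
$$
-\sum_{i=1}^m\log f(A_i\mid X_i;\beta,v)+\lambda_m\sum_{k=1}^p\hat\omega_k|\beta_k| \tag{3.1}
$$
over $\mathbb R^p\times[0,\infty)$. Here $\hat\omega_k=|\hat\alpha_k|^{-\zeta}$, where $\hat\alpha$ comes from an outcome regression. An infinite weight forces $\beta_k=0$. Put $\Lambda_m=\lambda_m\|\hat\omega_{\mathcal A}\|$.

From now on, $\psi=(\beta,v)\in\mathbb R^s\times[0,\infty)$ denotes the parameter of the reduced model, which uses only $Z_i$. Define
$$
\ell_i(\psi)=-\log f(A_i\mid Z_i;\psi),\qquad L_m=\frac1m\sum_{i=1}^m\ell_i,\qquad L=\mathbb E\ell_1 .
$$
Let $\hat\psi=(\hat\beta_{\mathcal A},\hat v)$ be the active part of any global minimizer of (3.1). The oracle estimator $\tilde\psi=(\tilde\beta,\tilde v)$ is any global minimizer of $L_m$. Both are chosen measurably, and are defined arbitrarily if no minimizer exists.

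The loss is convex in $\beta$, so the difficulty lies in the profile $M(v)=\inf_\beta mL_m(\beta,v)$. The first lemma describes its random part. A dot denotes differentiation in $v$.

**Lemma 1.** *Under conditions (A)–(D) of Appendix A, there is a constant $V$ with the following properties.*

*(i) For $v\in[0,V]$, the function $L(\cdot,v)$ has a unique minimizer $\beta_v$. With $\psi_v=(\beta_v,v)$,*
$$
\operatorname{Var}\{\ell_1(\psi_w)-\ell_1(\psi_v)\}\ge c(w-v)^2,\qquad v,w\in[0,V].
$$

*(ii) With probability tending to one, $L_m(\beta,v)>L_m(0)$ for all $\beta$ and all $v>V$, and $M$ is continuously differentiable on $[0,V]$.*

*(iii) Put $g_i(v)=\frac{d}{dv}\ell_i(\psi_v)$ and $W_m=m^{-1/2}\sum_i(g_i-\mathbb Eg_i)$. There are nonrandom $C^1$ functions $\Gamma_m$ such that*
$$
\sup_{0\le v\le V}\big|m^{-1/2}\dot M(v)-\dot\Gamma_m(v)-W_m(v)\big|=o_p(1).
$$

The drift $\Gamma_m$ contains the population profile and the bias from estimating $s$ coefficients. We have no control over its shape, and the next lemma requires none. Call $x\in[0,V]$ a *$\gamma$-minimizer* of a function $\Phi$ if $\Phi(x)\le\Phi(y)+\gamma|x-y|$ for all $y\in[0,V]$.

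**Lemma 2.** *Let $W$ be a centered Gaussian process on $[0,V]$ with continuous paths and $\operatorname{Var}\int_v^wW\ge c(w-v)^2$ for all $v,w$. There is a constant $C_W$, depending only on the law of $W$, such that for every continuous $\Gamma$, every $t$ and every $\gamma>0$,*
$$
\mathbb P\Big(\Gamma+\int_0^{\,\cdot}W\text{ has }\gamma\text{-minimizers }v,w\text{ with }v\le t<w\Big)\le C_W\gamma .
$$

**Proposition 1 (Global Oracle Property).** *Under conditions (A)–(E), the following hold.*

*(i) Existence and selection. With probability tending to one, both global minimizers exist, and every local minimizer of (3.1) has $\beta_k=0$ for all $k\in\mathcal I\cup\mathcal S$.*

*(ii) Agreement with the oracle. With probability tending to one,*
$$
\|\hat\psi-\tilde\psi\|\le C|\hat v-\tilde v|+C\Lambda_m/m. \tag{3.2}
$$
*Moreover,*
$$
\sup_{t\in\mathbb R}\mathbb P\{\min(\hat v,\tilde v)\le t<\max(\hat v,\tilde v)\}\to0. \tag{3.3}
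$$

*(iii) Equivalence at every rate. For all nonrandom sequences $v_m$ and $r_m\ge m^{-1/2}$,*
$$
\|\hat\psi-\tilde\psi\|\,\mathbf 1\{|\tilde v-v_m|\le r_m\}=o_p(r_m).
$$
*In particular, $\|\hat\psi-\tilde\psi\|=o_p(1)$ always, and $\|\hat\psi-\tilde\psi\|=o_p(r_m)$ whenever $\tilde v-v_m=O_p(r_m)$.*

Appendices B, C and D prove Lemma 1, Lemma 2 and Proposition 1, in that order.

By (3.3), the Kolmogorov distance between the laws of $\hat v$ and $\tilde v$ tends to zero. For fixed $s$, part (iii) shows that if $(\tilde\psi-\psi_m)/r_m$ has a limit law for some nonrandom $\psi_m$, normal or not, then $(\hat\psi-\psi_m)/r_m$ has the same limit law. If $L$ has several separated minimizers, the two estimators choose the same one, although only the OAL uses the outcomes. This last situation does occur.

**Proposition 2.** *There is a fixed distribution satisfying (A)–(D), with one instrument and a correctly specified full model, for which $L$ has more than one global minimizer.*

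The proof is in Appendix E.

### 3.2 Asymptotic Normality

A normal limit follows under the additional condition (F), which requires a well-separated interior minimizer $\psi^*$ of $L$. Put $H=\nabla^2L(\psi^*)$ and $J=\operatorname{Var}\nabla\ell_1(\psi^*)$.

**Proposition 3.** *Under (A)–(F), both global minimizers are unique with probability tending to one, and $\|\hat\psi-\tilde\psi\|=o_p(m^{-1/2})$. There are nonrandom vectors $d_m$ with $\|d_m\|\le Cs/m$ such that, for every nonrandom sequence of unit vectors $u$,*
$$
\frac{\sqrt m\,u^\top(\hat\psi-\psi^*-d_m)}{(u^\top H^{-1}JH^{-1}u)^{1/2}}\xrightarrow{d}N(0,1).
$$
*If the reduced model is correct and its variance parameter is bounded away from zero, then (F) follows from (A)–(C), and $H=J$ is the Fisher information.*

The proof is in Appendix F.

The shift $d_m$ is negligible when $s=o(\sqrt m)$. For a fixed, correct reduced model we thus obtain the conclusion of [8, Proposition 1] for the global minimizer. Normal approximations beyond $s=o(\sqrt m)$ have been studied for least squares [20] and for regularized M-estimators [21].

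For a fixed distribution, light tails and bounded group sizes are unnecessary. Lemma 1 and Propositions 1 and 3 remain true, with $d_m=0$, when (A) is replaced by the third-moment condition (A′). Appendix G proves this.

### 3.3 Tuning Parameter Selection

Suppose that $\max_k\sum_{i,j}|X_{ijk}|=O_p(m)$, and that
$$
\max_{k\notin\mathcal A}|\hat\alpha_k|=O_p(e_m),\qquad \max_{k\in\mathcal A}|\hat\alpha_k|^{-1}=O_p(1/c_m).
$$
For fixed $\zeta$, condition (E) then follows from
$$
\lambda_m c_m^{-\zeta}\sqrt{s/m}\to0,\qquad \lambda_me_m^{-\zeta}/m\to\infty .
$$
For fixed $s$, $c_m=1$ and $e_m=m^{-1/2}$, these are exactly the conditions of [4, 8]. More generally, if $c_m/e_m\ge m^\delta$ for some $\delta>0$, a suitable $\lambda_m$ exists for every $\zeta>1/\delta$. No further restriction on $p$ is needed. Condition (E) also allows data-dependent tuning, such as using the balance criterion of [4, 8] to choose among finitely many admissible sequences.

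Two of the conditions are close to necessary. If $s>\sum_in_i$, the likelihood is constant along a line, so its set of maximizers is empty or unbounded. Thus (D) can be improved by at most its logarithmic factor. Also, Appendix D shows that, with probability tending to one,
$$
\|\hat\psi-\tilde\psi\|\ge\frac{c\lambda_m}{m}\Big(\sum_{k:\hat\beta_k\ne0}\hat\omega_k^2\Big)^{1/2}. \tag{3.4}
$$
Hence the penalty term in (3.2) has the right order when the active covariates are retained.

## 4 Theoretical Properties of the IPW Estimator

Section 4.1 transfers the oracle property to the IPW estimator. Section 4.2 shows that the oracle IPW estimator can itself be inconsistent.

### 4.1 Equivalence to the Oracle IPW Estimator

**Corollary 1.** *Assume (A)–(E) and $\mathbb E\sum_jY_{ij}^4\le C$. For fixed $a$ and $\theta$,*
$$
|\hat Y(a;\theta,\hat\psi)-\hat Y(a;\theta,\tilde\psi)|\le O_p(1)\,\|\hat\psi-\tilde\psi\|
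$$
*with probability tending to one. The difference is therefore always $o_p(1)$, and it is $o_p(m^{-1/2})$ under (F).*

### 4.2 Bias from Deleting an Instrument

Consider groups of size two. Let $Z_{ij},U_{ij},\varepsilon_{ij}$ be independent standard normal variables, and let $b_i\sim N(0,v_0)$ be independent of them. Given these variables, treatments are independent, with
$$
\mathbb P(A_{ij}=1\mid Z_i,U_i,\varepsilon_i,b_i)=\operatorname{expit}(Z_{ij}+\sqrt\tau\,U_{ij}+b_i),\qquad Y_{ij}=Z_{ij}+\varepsilon_{ij}. \tag{4.1}
$$
Here $Z$ is a confounder, $U$ is an instrument, and all causal effects are zero. The full propensity model and the linear outcome model are both correct. Least squares weights with the tuning conditions of [8] satisfy (E).

**Proposition 4.** *Fix $\theta\in(0,1)$ and assume (E). For every sufficiently small $v_0>0$ there is $\tau_0>0$ such that, for $0<\tau<\tau_0$, the estimator $\hat Y(1;\theta,\hat\psi)-\hat Y(0;\theta,\hat\psi)$ converges in probability to a strictly positive number.*

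Appendix H proves Corollary 1 and Proposition 4.

Proposition 4 does not contradict [8], because the reduced model in (4.1) is incorrect. It shows that correctness of the reduced model cannot be dropped from their consistency result for IPW, although it can be dropped from the oracle property.

## 5 Discussion and Conclusions

We have shown that the mixed-effects OAL reproduces the oracle fit without correct specification, a unique target, nonsingular curvature or an interior variance. The result concerns global minimizers, which can be sought by solving a convex problem for each $v$ and searching over $v$. It does not say that every local minimizer is close to the oracle.

Some limitations remain. Condition (B) requires information from groups with at least two members, and (E) requires the outcome regression to separate relevant from irrelevant covariates. In irregular cases, Proposition 1 gives equivalence at the rate of $\tilde v$, and makes no finer claim for contrasts that converge faster. Finally, Proposition 4 suggests combining the OAL with a doubly robust estimator [22] or a flexible propensity model [23] when instruments are expected.

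## References

1. Sobel ME. What do randomized studies of housing mobility demonstrate? *J Am Stat Assoc* 2006;101:1398–1407.
2. Hudgens MG, Halloran ME. Toward causal inference with interference. *J Am Stat Assoc* 2008;103:832–842.
3. Tchetgen Tchetgen EJ, VanderWeele TJ. On causal inference in the presence of interference. *Stat Methods Med Res* 2012;21:55–75.
4. Shortreed SM, Ertefaie A. Outcome-adaptive lasso: variable selection for causal inference. *Biometrics* 2017;73:1111–1122.
5. Zou H. The adaptive lasso and its oracle properties. *J Am Stat Assoc* 2006;101:1418–1429.
6. Baldé I. The oracle property of the generalized outcome-adaptive lasso. *Stat Probab Lett* 2025;221:110379.
7. Tang D, Kong D, Pan W, Wang L. Ultra-high dimensional variable selection for doubly robust causal inference. *Biometrics* 2023;79:903–914.
8. Nakashima S, Okazaki A, Kawano S. Outcome-adaptive lasso with a mixed-effects model under partial interference. arXiv:2608.16365, 2026.
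9. Gail MH, Wieand S, Piantadosi S. Biased estimates of treatment effect in randomized experiments with nonlinear regressions and omitted covariates. *Biometrika* 1984;71:431–444.
10. Fan J, Li R. Variable selection via nonconcave penalized likelihood and its oracle properties. *J Am Stat Assoc* 2001;96:1348–1360.
11. Fan J, Peng H. Nonconcave penalized likelihood with a diverging number of parameters. *Ann Stat* 2004;32:928–961.
12. Ibrahim JG, Zhu H, Garcia RI, Guo R. Fixed and random effects selection in mixed effects models. *Biometrics* 2011;67:495–503.
13. Gauss J, Nagler T. Asymptotics for estimating a diverging number of parameters – with and without sparsity. arXiv:2411.17395, 2024.
14. White H. Maximum likelihood estimation of misspecified models. *Econometrica* 1982;50:1–25.
15. Lu W, Goldberg Y, Fine JP. On the robustness of the adaptive lasso to model misspecification. *Biometrika* 2012;99:717–731.
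16. Loh PL, Wainwright MJ. Support recovery without incoherence: a case for nonconvex regularization. *Ann Stat* 2017;45:2455–2482.
17. Kim J, Pollard D. Cube root asymptotics. *Ann Stat* 1990;18:191–219.
18. Cox G. Almost sure uniqueness of a global minimum without convexity. *Ann Stat* 2020;48:584–606.
19. El Karoui N, Bean D, Bickel PJ, Lim C, Yu B. On robust regression with high-dimensional predictors. *Proc Natl Acad Sci USA* 2013;110:14557–14562.
20. Chang W, Kuchibhotla AK, Rinaldo A. Inference for projection parameters in linear regression: beyond $d=o(n^{1/2})$. arXiv:2307.00795, 2023.
21. Louart C. A central limit theorem for regularized M-estimators. arXiv:2608.15034, 2026.
22. Liu L, Hudgens MG, Saul B, Clemens JD, Ali M, Emch ME. Doubly robust estimation in observational studies with partial interference. *Stat* 2019;8:e214.
23. Ju C, Benkeser D, van der Laan MJ. Robust inference on the average treatment effect using the outcome highly adaptive lasso. *Biometrics* 2020;76:109–118.
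24. Brascamp HJ, Lieb EH. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J Funct Anal* 1976;22:366–389.
25. Karlin S. *Total Positivity.* Stanford University Press; 1968.
26. Mei S, Bai Y, Montanari A. The landscape of empirical risk for nonconvex losses. *Ann Stat* 2018;46:2747–2774.
27. Jain NC, Marcus MB. Central limit theorems for $C(S)$-valued random variables. *J Funct Anal* 1975;19:216–231.

## Appendix A. Regularity conditions

The constants below do not depend on $m$.

**(A)** $n_i\le\bar n$, and $\mathbb E\exp(\|Z_iu\|^2/K^2)\le2$ for every unit vector $u$.

**(B)** The smallest eigenvalue of $\mathbb E[\mathbf 1\{n_i\ge2\}Z_i^\top Z_i]$ is at least $c$.

**(C)** With $q_i=\min_a\mathbb P(A_i=a\mid Z_i)$, we have $\lim_{t\downarrow0}\sup_m\mathbb P(q_i<t)=0$. For a fixed distribution, this is ordinary positivity.

**(D)** $s\ge1$ and $s\log^4m=o(m)$.

**(E)** $\Lambda_m=o_p(\sqrt m)$. With probability tending to one, $\lambda_m\hat\omega_k>\sum_{i,j}|X_{ijk}|$ for all $k\notin\mathcal A$.

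The next condition is not assumed in Proposition 1.

**(F)** There is $\psi^*=(\beta^*,v^*)$ with $v^*\ge c$ such that $L(\psi)-L(\psi^*)\ge c\min(1,\|\psi-\psi^*\|^2)$ for all $\psi$.

The alternative to (A) is as follows.

**(A′)** The law of $(Z_i,A_i)$ does not depend on $m$, and $\mathbb EG_i^3<\infty$, where $G_i=n_i^2+\sum_j\|Z_{ij}\|$.

## Appendix B. Proof of Lemma 1

Let $D_i=\operatorname{diag}(Z_i,1)$ and $\|u\|_i=\|D_iu\|$. Write $f_a(\eta,v)$ for the model probability of $a\in\{0,1\}^n$ at the linear predictor $\eta\in\mathbb R^n$, and put $h_a=-\log f_a\ge0$. Then $\ell_i(\psi)=h_{A_i}(D_i\psi)$. Derivatives at $v=0$ are one-sided. Throughout, $m$ is sufficiently large.

### B.1 The likelihood of one group

*Smoothness.* Each partial derivative of the product $f_a(\eta,0)$ is bounded by that product times a constant depending only on the order. Gaussian averaging preserves these bounds, and $\partial_vf_a=\frac12(\sum_j\partial_{\eta_j})^2f_a$. Hence $h_a$ is smooth on $\mathbb R^n\times[0,\infty)$. A partial derivative of $h_a$ of order one, two or three, with $r$ differentiations in $v$, is bounded by $Cn^{2r}$. Also $|\partial_{\eta_j}h_a|\le1$. Under (A), therefore,
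$$
|\nabla^k\ell_i(\psi)[u_1,\dots,u_k]|\le C\prod_{r\le k}\|u_r\|_i,\qquad \|\nabla^kL\|\le C\qquad(k=1,2,3). \tag{B.1}
$$

*Convexity.* Let $v>0$, $p_j=\operatorname{expit}(\eta_j+b)$ and $\nu_j=p_j(1-p_j)$. With moments taken under the model's conditional law of $b$ given $a$,
$$
x^\top\nabla_\eta^2h_a\,x=\mathbb E\sum_jx_j^2\nu_j-\operatorname{Var}\sum_jx_jp_j .
$$
The Brascamp–Lieb inequality [24] states that $\operatorname{Var}\varphi\le\mathbb E(\varphi'^2/U'')$ under a density $e^{-U}$ with $U''>0$. Here $U''=\sum_j\nu_j+1/v$. Since $(\sum_jx_j\nu_j)^2\le(\sum_j\nu_j)\sum_jx_j^2\nu_j$, we obtain
$$
x^\top\nabla_\eta^2h_a\,x\ge(1+nv/4)^{-1}\mathbb E\sum_jx_j^2\nu_j .
$$
Thus $\nabla_\eta^2h_a$ is positive definite. This is also clear at $v=0$.

*Injectivity.* For $n\ge2$, on each compact set,
$$
\max_a|f_a(\eta,v)-f_a(\eta',v')|\ge c\|(\eta,v)-(\eta',v')\|. \tag{B.2}
$$
By compactness, it suffices to show that the map $(\eta,v)\mapsto(f_a)_a$ and its derivative are injective. By marginalizing to pairs, we may take $n=2$. We use a classical sign-change argument [25].

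Since $\log(f_{10}/f_{01})=\eta_1-\eta_2$, we need only consider the family $(\eta+t\mathbf 1,v)$ with $\eta$ fixed. Linear combinations of its cell probabilities give $\mathbb E\chi(b)$, with $b\sim N(t,v)$, for every
$$
\chi(b)=\frac{Q(e^b)}{(1+e^{\eta_1+b})(1+e^{\eta_2+b})},\qquad Q\text{ a polynomial of degree at most two}.
$$
A difference of distinct nondegenerate normal densities has the sign of a nonzero polynomial in $b$ of degree at most two. The same holds for the derivative of such a density in a nonzero direction of $(t,v)$. Choose $Q$ so that $Q(e^b)$ has that sign. The corresponding difference or derivative of $\mathbb E\chi$ is then positive.

At $v=0$, the choice $Q(x)=(x-e^t)^2$ distinguishes the point mass at $t$ from every other law. The derivative in the direction $(t_1,v_1)$ is $t_1\chi'(t)+v_1\chi''(t)/2$. If this vanishes for $Q=(x-e^t)^2$ and $Q=x-e^t$, then $v_1=t_1=0$. This proves (B.2).

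### B.2 Localization and the population curve

By (A), (B) and Cauchy–Schwarz, $\mathbb P(n_i\ge2)\ge c$. For the same reason there is $\delta_0>0$ such that
$$
\mathbb E[\mathbf 1_\Omega\mathbf 1\{n_i\ge2\}\|u\|_i^2]\ge c\|u\|^2\quad\text{whenever }\mathbb P(\Omega^c)\le\delta_0. \tag{B.3}
$$
For bounded $\psi,\psi'$, conditions (A) and (C) allow the choice $\Omega=\{q_i\ge1/T,\ \|\psi\|_i\le T,\ \|\psi'\|_i\le T\}$ with a large constant $T$.

Consider the event
$$
B_\beta=\{n_i\ge2,\ A_{i1}\ne A_{i2},\ (A_{i1}-A_{i2})(Z_{i1}-Z_{i2})^\top\beta\le0\}.
$$
Its probability is at least $\mathbb E[q_i\mathbf 1\{n_i\ge2\}]\ge c$. On this event,
$$
f(A_i\mid Z_i;\beta,v)\le(2\pi v)^{-1/2}\int\operatorname{expit}(b)\operatorname{expit}(-b)\,db=(2\pi v)^{-1/2}.
$$
The class $\{B_\beta\}$ has VC dimension at most $s$. By (D), all its empirical frequencies exceed $c/2$ with probability tending to one. We can therefore choose $V$ such that $v\ge V-1$ implies $L(\beta,v)\ge L(0)+1$ and, with probability tending to one uniformly in $(\beta,v)$, $L_m(\beta,v)>L_m(0)$.

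Next, $\operatorname{expit}(x)\le e^x$ gives $h_a\ge(1-2a_j)\eta_j-v/2$ for each $j$. Taking $a_j=\mathbf 1\{\eta_j<0\}$ and using (B.3) with $u=(\beta/\|\beta\|,0)$, we find
$$
L(\beta,v)\ge\mathbb E[q_i\|Z_i\beta\|_\infty]-v/2\ge c\|\beta\|-v/2 .
$$
Choose $R$ so that $L(\beta,v)\ge\max_{w\le V}L(0,w)+1$ whenever $\|\beta\|\ge R-1$ and $v\le V$. Put $\mathcal B=\{\|\beta\|\le R\}\times[0,V]$.

Positive definiteness of $\nabla_\eta^2h_a$ and (B.3) give $\nabla_\beta^2L\succeq cI$ on $\mathcal B$. Thus $\beta_v$ exists, is unique, and has norm at most $R-1$. Implicit differentiation and (B.1) give
$$
\dot\psi_v=\big(-(\nabla_\beta^2L)^{-1}\partial_v\nabla_\beta L,\ 1\big),\qquad \|\dot\psi_v\|+\|\ddot\psi_v\|\le C, \tag{B.4}
$$
with the derivatives of $L$ evaluated at $\psi_v$.

For $\psi,\psi'\in\mathcal B$, let $\Delta_i=\max_a|f(a\mid Z_i;\psi)-f(a\mid Z_i;\psi')|$. The log ratio of two probability vectors takes both a nonnegative and a nonpositive value. Its range over $a$ is therefore at least $\Delta_i$. Conditioning on $Z_i$ and using (B.2) and (B.3), we obtain
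$$
\operatorname{Var}\{\ell_i(\psi)-\ell_i(\psi')\}\ge\tfrac12\mathbb E[q_i\Delta_i^2]\ge c\|\psi-\psi'\|^2. \tag{B.5}
$$
This proves (i).

### B.3 Uniform concentration

Put $\epsilon=(s\log m/m)^{1/2}$. For $0\le i\le m$, let $L^{(i)}=m^{-1}\sum_{l\ne i}\ell_l$, so that $L^{(0)}=L_m$. Let $E_i$ be the event that
$$
\max_{l\ne i}\|D_l\|\le C\sqrt m\,\epsilon,\qquad
\Big\|\frac1m\sum_{l\ne i}D_l^\top D_l\Big\|\le C,\qquad
\max_{0\le k\le2}\sup_{\mathcal B}\|\nabla^k(L^{(i)}-L)\|\le C\epsilon .
$$
It does not involve group $i$. We claim that $\mathbb P(E_i^c)=O(m^{-10})$ for large $C$.

The first bound follows from $\mathbb E\exp\{\|Z_l\|_F^2/(sK^2)\}\le2$, a consequence of Jensen's inequality. For the others we use a net argument, as in [26]. Take an $m^{-3}$-net of $\mathcal B$ and a $1/4$-net of the unit sphere. There are $\exp\{O(s\log m)\}$ pairs of net points. At each pair the scalar summands are uniformly subexponential, by (A) and (B.1). Bernstein's inequality bounds the probability of a deviation $C\epsilon$ by $2\exp(-cC^2s\log m)$. Given the first bound, all the functions involved are $Cm^{3/2}$-Lipschitz, so the estimates extend from the net to $\mathcal B$. Omitting one summand changes the means by $O(1/m)$. This proves the claim.

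On $E_i$, the function $L^{(i)}(\cdot,v)$ is convex, and it is uniformly strongly convex on $\|\beta\|\le R$. Its gradient at $\beta_v$ is $O(\epsilon)$. It therefore has a unique minimizer, which defines a smooth curve $\psi_v^{(i)}=(\beta_v^{(i)},v)$. Comparing (B.4) with its sample version gives
$$
\sup_{v\le V}\big(\|\psi_v^{(i)}-\psi_v\|+\|\dot\psi_v^{(i)}-\dot\psi_v\|\big)\le C\epsilon. \tag{B.6}
$$
This completes (ii).

### B.4 Leaving out one group

Fix $v$ and $i\ge1$. On $E_0\cap E_i$, put
$$
\delta=\psi_v^{(0)}-\psi_v^{(i)},\qquad z=\dot\psi_v^{(i)},\qquad H_i=\nabla_\beta^2L^{(i)}(\psi_v^{(i)}).
$$
The quantities $\psi_v^{(i)}$, $z$ and $H_i$ do not involve group $i$. Condition on the other groups and apply (A) and (B.6). With probability $1-O(m^{-10})$, the event $E_0\cap E_i$ holds and
$$
\begin{gathered}
\|\psi_v^{(i)}-\psi_v\|_i+\|z-\dot\psi_v\|_i\le C\epsilon\sqrt{\log m},\qquad \|\dot\psi_v\|_i\le C\sqrt{\log m},\\
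\max_{l\ne i}\|Z_lH_i^{-1}Z_i^\top\|\le C\epsilon\sqrt{m\log m}.
\end{gathered} \tag{B.7}
$$
We work on this event.

The first-order condition for $\psi_v^{(0)}$ gives $\nabla_\beta L^{(i)}(\psi_v^{(0)})=m^{-1}Z_i^\top r$ for a vector $r$ with $\|r\|\le C$. By strong convexity,
$$
\|\delta\|\le C\epsilon/\sqrt m,\qquad \|\delta\|_i\le C\epsilon^2. \tag{B.8}
$$
These two bounds use only $E_0\cap E_i$. Define the remainder $\rho$ by
$$
\nabla L^{(i)}(\psi_v^{(0)})=\nabla L^{(i)}(\psi_v^{(i)})+\nabla^2L^{(i)}(\psi_v^{(i)})\delta+\rho,
$$
and put $\bar\delta=\max_{l\ne i}\|\delta\|_l$. By (B.1), $|u^\top\rho|\le Cm^{-1}\sum_{l\ne i}\|u\|_l\|\delta\|_l^2$. Cauchy–Schwarz then gives
$$
\|\rho\|\le C\min(\bar\delta\|\delta\|,\ \bar\delta^2).
$$
The $\beta$ block of the expansion reads $\delta_\beta=H_i^{-1}(m^{-1}Z_i^\top r-\rho_\beta)$. Multiplying by $Z_l$ and using (B.7) and (B.8), we get
$$
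\bar\delta\le C\epsilon\sqrt{\log m/m}+C\epsilon^2\bar\delta .
$$
The last term can be absorbed into the left side. Hence
$$
m\|\rho\|\le Cm\bar\delta^2\le C\epsilon^2\log m. \tag{B.9}
$$

For $0\le i\le m$, define
$$
S^{(i)}(v)=m\,\partial_vL^{(i)}(\psi_v^{(i)})-\sum_{l\ne i}g_l(v)\quad\text{on }E_i,
$$
and set $S^{(i)}(v)=0$ otherwise. Then $|S^{(i)}|\le Cm$, and $S^{(0)}=\dot M-\sum_lg_l$ on $E_0$.

At a point where the $\beta$ gradient vanishes, $\partial_v$ equals $z^\top\nabla$, because the last coordinate of $z$ is one. Moreover, $z^\top\nabla^2L^{(i)}(\psi_v^{(i)})\delta=0$, by the sample version of (B.4) and because the last coordinate of $\delta$ is zero. Consequently,
$$
S^{(0)}(v)-S^{(i)}(v)=z^\top\nabla\ell_i(\psi_v^{(0)})-\dot\psi_v^\top\nabla\ell_i(\psi_v)+mz^\top\rho .
$$
By (B.1) and (B.7)–(B.9),
$$
|S^{(0)}(v)-S^{(i)}(v)|\le C\|z-\dot\psi_v\|_i+C\|\dot\psi_v\|_i\|\psi_v^{(0)}-\psi_v\|_i+Cm\|\rho\|\le C\epsilon\log m. \tag{B.10}
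$$

### B.5 Completion of the proof

Let $\mathbb E_i$ denote expectation given the first $i$ groups. Since $S^{(i)}$ does not involve group $i$,
$$
S^{(0)}-\mathbb ES^{(0)}=\sum_{i=1}^m(\mathbb E_i-\mathbb E_{i-1})(S^{(0)}-S^{(i)}).
$$
Split each difference according to whether its absolute value is at most $C\epsilon\log m$. The bounded parts give a martingale with increments at most $2C\epsilon\log m$. By (B.10), the other parts have total $L_1$ norm $O(m^{-8})$. Azuma's and Markov's inequalities yield
$$
|S^{(0)}(v)-\mathbb ES^{(0)}(v)|\le C\sqrt m\,\epsilon\log^{3/2}m \tag{B.11}
$$
with probability $1-O(m^{-8})$. The right side is $o(\sqrt m)$ by (D).

By (B.4), (B.6) and the definition of $E_0$, the function $S^{(0)}$ is $Cm$-Lipschitz in $v$, and so is its expectation. A union bound over a grid of mesh $1/m$ makes (B.11) uniform in $v$, with probability tending to one. Part (iii) follows with $\dot\Gamma_m=m^{-1/2}(m\mathbb Eg_1+\mathbb ES^{(0)})$. ∎

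## Appendix C. Proof of Lemma 2

Put $\bar W(v,w)=\int_0^1W\{v+x(w-v)\}\,dx$. This process is $L_2$-continuous on $[0,V]^2$ and has variance at least $c$.

Given a point of the square, let $\xi$ be the standardized value of $\bar W$ at that point. Then $\operatorname{Cov}\{\bar W(v,w),\xi\}\ge\sqrt c/2$ on a closed rectangular neighborhood $I_1\times I_2$ of the point. Finitely many such rectangles cover the square, and their number depends only on the law of $W$. It suffices to bound the probability that the required pair $(v,w)$ exists in one given rectangle.

Write $W=\xi k+W^\perp$, where $k(v)=\operatorname{Cov}\{W(v),\xi\}$ and $W^\perp$ is independent of $\xi$. Condition on $W^\perp$, and put $\Phi_\xi=\Gamma+\int_0^{\,\cdot}W$. Suppose that the event occurs at two values $\xi_1<\xi_2$. Take the left point $v\le t$ from the pair for $\xi_1$, and the right point $w>t$ from the pair for $\xi_2$. Then $(v,w)\in I_1\times I_2$, $v<w$, and
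$$
\Phi_{\xi_1}(v)\le\Phi_{\xi_1}(w)+\gamma(w-v),\qquad \Phi_{\xi_2}(w)\le\Phi_{\xi_2}(v)+\gamma(w-v).
$$
Adding these inequalities cancels $\Gamma$ and $W^\perp$, and leaves
$$
(\xi_2-\xi_1)\int_v^wk\le2\gamma(w-v).
$$
Since $\int_v^wk\ge(w-v)\sqrt c/2$, we have $\xi_2-\xi_1\le4\gamma/\sqrt c$. The event thus confines the standard normal variable $\xi$ to an interval of that length. ∎

## Appendix D. Proof of Proposition 1

The derivative of the negative log-likelihood in $\beta_k$ is everywhere bounded by $\sum_{i,j}|X_{ijk}|$. On the event in (E), moving a nonzero $\beta_k$ with $k\notin\mathcal A$ toward zero strictly decreases (3.1). This proves the selection claim and reduces the problem to the active coordinates.

The penalty is nonnegative and vanishes at zero. By Lemma 1(ii), both minimizations may therefore be restricted to $v\le V$. Work also on $E_0\cap\{\Lambda_m\le\sqrt m\}$.

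The penalty is convex and $\Lambda_m$-Lipschitz. By strong convexity, the penalized minimizer $\hat\beta_v$ over $\|\beta\|\le R$ at fixed $v$ is unique, and
$$
\sup_{v\le V}\|\hat\beta_v-\beta_v^{(0)}\|\le C\Lambda_m/m. \tag{D.1}
$$
It lies inside the ball, so by convexity it is the unique minimizer over all $\beta$. The penalized profile $\hat M$ is continuous, as is $M$. This gives existence and completes (i). Inequality (3.2) follows from (D.1) and $\|\dot\psi_v^{(0)}\|\le C$.

The minimizer $\hat\beta_v$ is unique and lies in a compact set, so the envelope theorem gives $\frac{d}{dv}\hat M(v)=m\,\partial_vL_m(\hat\beta_v,v)$. By (D.1) and the bounded Hessian, $\hat M-M$ is $C\Lambda_m$-Lipschitz. Put
$$
\Phi_m=\Gamma_m+\int_0^{\,\cdot}W_m .
$$
By Lemma 1(iii) and (E), both $m^{-1/2}M-\Phi_m$ and $m^{-1/2}\hat M-\Phi_m$ have Lipschitz constant $o_p(1)$. Hence, for each fixed $\gamma>0$, both $\hat v$ and $\tilde v$ are $\gamma$-minimizers of $\Phi_m$ with probability tending to one.

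By (B.1) and (B.4), we have $\mathbb E|g_i(v)|^3\le C$ and $\mathbb E|W_m(v)-W_m(w)|^2\le C(v-w)^2$. So $W_m$ is tight in $C[0,V]$, and its covariance functions are bounded and equicontinuous. By the Arzelà–Ascoli and Lyapunov theorems, every subsequence has a further subsequence along which the covariances converge uniformly and $W_m$ converges in law to a continuous centered Gaussian process $W$. By Lemma 1(i), $W$ satisfies the hypothesis of Lemma 2.

Take any thresholds $t_m$. Let $\mathcal E_m(\gamma)$ be the set of $x\in C[0,V]$ for which $\Gamma_m+\int_0^{\,\cdot}x$ has $\gamma$-minimizers $v\le t_m<w$. This set is a countable union of closed sets, and its $\gamma$-neighborhood in the supremum norm lies in $\mathcal E_m(2\gamma)$. Along the chosen subsequence, the Prokhorov distance between the laws of $W_m$ and $W$ is eventually below $\gamma$. Then
$$
\mathbb P\{W_m\in\mathcal E_m(\gamma)\}\le\mathbb P\{W\in\mathcal E_m(2\gamma)\}+\gamma\le(2C_W+1)\gamma .
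$$
The last step uses the uniformity of Lemma 2 in the drift and the threshold. Since $\gamma$, the thresholds and the initial subsequence were arbitrary, (3.3) follows.

For (iii), fix $\gamma>0$. Suppose that $|\tilde v-v_m|\le r_m$ and $|\hat v-\tilde v|>\gamma r_m$. Then one of the points $v_m+k\gamma r_m$, with integer $|k|\le1+1/\gamma$, separates $\hat v$ and $\tilde v$ in the sense of (3.3). The number of these points is fixed, so this event has probability tending to zero. Now apply (3.2) and $\Lambda_m/m=o_p(r_m)$. The two special cases follow by taking $(v_m,r_m)=(0,V)$, and by multiplying $r_m$ by a large constant.

Finally, $|\partial_{\beta_k}L_m(\hat\psi)|=\lambda_m\hat\omega_k/m$ whenever $\hat\beta_k\ne0$, while $\nabla_\beta L_m(\tilde\psi)=0$. The bounded Hessian gives (3.4). ∎

## Appendix E. Proof of Proposition 2

Let $Z_{ij}=1$. With probability $x$, a group has size two and a shared instrument $U_i\sim N(0,1)$. Otherwise it has size $N$ and $U_i=0$. Given the size and $U_i$, treatments are independent with probability $\operatorname{expit}(U_i)$. The full model is correct with $v=0$. For fixed $N$, conditions (A)–(D) hold uniformly in $x$.

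Symmetry and strict convexity give $\beta_v=0$. Up to a constant,
$$
L(0,v)=xK_2(v)+(1-x)K_N(v),
$$
where $K_2$ and $K_N$ are the Kullback–Leibler divergences for the two group sizes. By (B.2), $K_2$ vanishes only at $v=1$, and $K_N$ only at $v=0$.

Suppose that the minimizer is unique for every $x\in[0,1]$. It lies in $[0,V]$, so it is continuous in $x$. It therefore equals $1/2$ for some $x\in(0,1)$. The minimum value $xK_2(1/2)+(1-x)K_N(1/2)$ is then at most both $xK_2(0)$ and $(1-x)K_N(1)$. Hence
$$
\frac{K_2(1/2)}{K_2(0)}+\frac{K_N(1/2)}{K_N(1)}\le1. \tag{E.1}
$$

Let $T$ be the number treated in a group of size $N$. The likelihood ratio of $v$ against $0$ is
$$
\mathbb E_{b\sim N(0,v)}\exp\{(T-N/2)b-N\log\cosh(b/2)\}\ge(1+Nv/4)^{-1/2},
$$
by symmetry and $\log\cosh(b/2)\le b^2/8$. Thus $K_N(1)\le\frac12\log N+C$.

For $v=1/2$, the density of $\operatorname{expit}(b)$ is bounded, so each value of $T$ has model probability at most $C/(N+1)$. The entropy of the binomial law is at most $\frac12\log N+C$. Thus $K_N(1/2)\ge\frac12\log N-C$. These constants do not depend on $N$. The first term in (E.1) is a positive constant, so (E.1) fails for large $N$. ∎

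## Appendix F. Proof of Proposition 3

By (F) and Appendix B.2, $\psi^*$ lies at a distance at least $c$ from the boundary of $\mathcal B$, and $H\succeq cI$. Letting two points approach $\psi^*$ in (B.5) gives $J\succeq cI$. By (B.1), $L$ is uniformly strongly convex on a ball $\mathcal N$ of constant radius around $\psi^*$. The same is true of $L^{(i)}$ on $E_i$.

On $E_i$, uniform convergence and (F) place every minimizer of $L^{(i)}$ over $\mathcal B$ inside $\mathcal N$. This minimizer $\psi^{(i)}$ is therefore unique, and
$$
\|\psi^{(i)}-\psi^*\|\le C\|\nabla L^{(i)}(\psi^*)\|\le C\epsilon. \tag{F.1}
$$
By Appendix D, with probability tending to one, $\tilde\psi=\psi^{(0)}$ and every penalized global minimizer lies in $\mathcal B$. The penalty divided by $m$ is uniformly $o_p(1)$ there, so these minimizers also lie in $\mathcal N$. Strong convexity gives uniqueness and $\|\hat\psi-\tilde\psi\|\le C\Lambda_m/m$.

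Define
$$
Q^{(i)}=\mathbf 1_{E_i}\{\psi^{(i)}-\psi^*+H^{-1}\nabla L^{(i)}(\psi^*)\},\qquad d_m=\mathbb EQ^{(0)}.
$$
Repeat Appendix B.4 with all $s+1$ coordinates free. That is, take $\delta=\psi^{(0)}-\psi^{(i)}$, $H_i=\nabla^2L^{(i)}(\psi^{(i)})$ and $z=H_i^{-1}u$. Replace $Z_l$, $\psi_v$ and $\dot\psi_v$ by $D_l$, $\psi^*$ and $H^{-1}u$. Since $\|z-H^{-1}u\|\le C\epsilon$, the derivations of (B.7)–(B.9) are unchanged. The first-order conditions give
$$
mu^\top(Q^{(0)}-Q^{(i)})=(H^{-1}u)^\top\nabla\ell_i(\psi^*)-z^\top\nabla\ell_i(\psi^{(0)})-mz^\top\rho,
$$
which is bounded as in (B.10). The martingale argument for (B.11) then gives $u^\top(Q^{(0)}-d_m)=o_p(m^{-1/2})$. Therefore
$$
\sqrt m\,u^\top(\hat\psi-\psi^*-d_m)=-\frac1{\sqrt m}\sum_iu^\top H^{-1}\nabla\ell_i(\psi^*)+o_p(1).
$$
The summands have mean zero, variance at least $c$ and bounded third moments. Lyapunov's theorem gives the normal limit.

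To bound $d_m$, put $\Delta=\psi^{(0)}-\psi^*$. On $E_0$, Taylor's theorem and Cauchy–Schwarz give
$$
\|Q^{(0)}\|\le C\|\nabla^2L_m(\psi^*)-H\|\,\|\Delta\|+C\Big(\frac1m\sum_i\|\Delta\|_i^4\Big)^{1/2}.
$$
Bernstein's inequality on a $1/4$-net gives $\mathbb E\|\nabla^2L_m(\psi^*)-H\|^2\le Cs/m$. Coordinatewise fourth moments give $\mathbb E\|\nabla L^{(i)}(\psi^*)\|^4\le Cs^2/m^2$. By independence, (F.1) and (B.8),
$$
\mathbb E\mathbf 1_{E_0}\|\Delta\|_i^4\le C\mathbb E\mathbf 1_{E_i}\|\psi^{(i)}-\psi^*\|^4+C\epsilon^8+Cm^2\mathbb P(E_i^c)\le Cs^2/m^2 .
$$
Hence $\|d_m\|\le Cs/m$.

Finally, suppose that the reduced model is correct. Its true parameter minimizes $L$, so it lies in $\mathcal B$. Pinsker's inequality, (B.2) and (B.3) give $L(\psi)-L(\psi^*)\ge c\|\psi-\psi^*\|^2$ on $\mathcal B$. Outside $\mathcal B$, this difference is at least one. Thus (F) holds. Differentiating $\sum_af_a=1$ twice gives $H=J$. ∎

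## Appendix G. The third-moment condition

Assume (A′) in place of (A). Appendix B.1 gives $\|\nabla^k\ell_i\|\le CG_i^k$ for $k=1,2,3$. Choose $\bar n$ so that (B) holds with the indicator $\mathbf 1\{2\le n_i\le\bar n\}$. Then (B.3) holds with this indicator, by uniform integrability. The lower bounds in Appendix B.2 need only these groups, because every $\ell_i$ is nonnegative and convex in $\beta$. That subsection therefore remains valid.

The uniform law of large numbers applies on $\mathcal B$ to $L_m$ and its first two derivatives. It replaces the event $E_0$, and gives (B.6) for $i=0$ with $o_p(1)$ on the right.

The increments of $g_i(v)$ and $\nabla\ell_i(\psi_v)$ are bounded by
$$
C\min(G_i,G_i^2|v-w|)\le CG_i^{3/2}|v-w|^{1/2}.
$$
A square-integrable process on a compact interval, whose paths are Hölder continuous of a fixed order with a square-integrable constant, satisfies the central limit theorem in the supremum norm [27]. Thus $W_m$ has a continuous Gaussian limit. By strong convexity, also $\sup_v\|\psi_v^{(0)}-\psi_v\|=O_p(m^{-1/2})$. Uniformly in $v$,
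$$
\dot M(v)-\sum_ig_i(v)=m\dot\psi_v^\top\{\nabla^2L(\psi_v)+o_p(1)\}(\psi_v^{(0)}-\psi_v)=o_p(\sqrt m),
$$
because the leading term vanishes by (B.4). This proves Lemma 1 with $\dot\Gamma_m=\sqrt m\,\mathbb Eg_1$.

Appendix D now applies with this Gaussian limit. The localization, uniqueness and correct-specification arguments of Appendix F also apply. The mean value theorem gives $\tilde\psi-\psi^*=-\{H+o_p(1)\}^{-1}\nabla L_m(\psi^*)$, which yields the normal limit with $d_m=0$. ∎

## Appendix H. Proofs for the IPW estimator

### H.1 Proof of Corollary 1

Apply (B.7) and (B.8) to every group and every point of a grid of mesh $1/m$ in $[0,V]$. Extend between grid points using (B.6). This gives
$$
\max_i\sup_v\|\psi_v^{(0)}-\psi_v\|_i=o_p(1).
$$
By (D.1), also $\max_i\|\hat\psi-\psi^{(0)}_{\hat v}\|_i\le C\epsilon\Lambda_m/\sqrt m=o_p(1)$. With probability tending to one, therefore, for all $i$,
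$$
\max\{\ell_i(\hat\psi),\ell_i(\tilde\psi)\}\le T_i:=C\Big(1+\|\psi_0\|_i+\int_0^V\|\dot\psi_v\|_i\,dv\Big).
$$
The variables $T_i$ are uniformly sub-Gaussian. By (B.1),
$$
|e^{\ell_i(\hat\psi)}-e^{\ell_i(\tilde\psi)}|\le Ce^{T_i}\|\hat\psi-\tilde\psi\|_i .
$$
Divide the numerator and denominator of the Hájek estimator by $m$. Both are $O_p(1)$. By Cauchy–Schwarz, the moment bound on $Y$ and the definition of $E_0$, both change by at most $O_p(1)\|\hat\psi-\tilde\psi\|$. The denominator is bounded away from zero with probability tending to one, by $f\le1$ and (C). The claim follows. ∎

### H.2 Proof of Proposition 4

We omit the group index. Let $f_\tau(a\mid Z)$ be the true reduced propensity score in (4.1). As in Appendix B.1, it is smooth in $\tau\ge0$, with $\partial_\tau f_\tau=\frac12(\partial_{\eta_1}^2+\partial_{\eta_2}^2)f_\tau$. All integrands below are locally dominated by $e^{C(1+|Z_1|+|Z_2|)}$. This justifies differentiation under expectations and the uniform laws of large numbers.

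Conditions (A)–(C) hold uniformly for $\tau,v_0\in[0,1]$. At $\tau=0$, the reduced model is correct with parameter $(1,v_0)$. The population loss is continuous in $\tau$ as an element of $C^2(\mathcal B)$. For fixed $v_0>0$, condition (F) therefore holds for small $\tau$. By Proposition 3, $\hat\psi$ converges in probability to the corresponding minimizer $\psi(\tau)$.

At $\tau=0$, define the scores $\mathsf s=\nabla_\psi\log f$ and $\mathsf t=\partial_\tau\log f_\tau$, and let $I=\mathbb E\mathsf s\mathsf s^\top$. The implicit function theorem gives $\psi'(0)=I^{-1}\mathbb E[\mathsf s\mathsf t]$. The ratio $\varrho_\tau=f_\tau/f(\cdot\,;\psi(\tau))$ equals one at $\tau=0$. Its derivative there is the projection residual
$$
r=\mathsf t-\mathsf s^\top I^{-1}\mathbb E[\mathsf s\mathsf t].
$$

Let $B\sim\operatorname{Bernoulli}(\theta)$ be independent of $Z$. By symmetry of the two members, $\hat Y(a;\theta,\hat\psi)$ converges in probability to
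$$
\mathbb E[Z_1\varrho_\tau(a,B,Z)]\big/\mathbb E[\varrho_\tau(a,B,Z)].
$$
The limit of the direct effect estimator thus vanishes at $\tau=0$, and its right derivative there is
$$
\mathcal D(v_0)=\mathbb E\big[Z_1\{r(1,B,Z)-r(0,B,Z)\}\big].
$$
By (B.2), $I$ is nonsingular also at $v_0=0$. This expression is therefore continuous on $v_0\ge0$, and it suffices to prove $\mathcal D(0)>0$.

At $v_0=0$, put $p_j=\operatorname{expit}(Z_j)$ and $e_j=A_j-p_j$. Direct differentiation gives
$$
\mathsf s_\beta=\sum_jZ_je_j,\qquad \mathsf t=-\frac12\sum_j\tanh(Z_j/2)e_j,\qquad \mathsf s_v=\mathsf t+e_1e_2 .
$$
The residual of $\mathsf t$ after projection on $\mathsf s_\beta$ is $\mathsf t^\perp=\sum_j\chi(Z_j)e_j$. Here $\chi(z)=c_0z-\frac12\tanh(z/2)$, and $c_0$ is determined by
$$
\mathbb E[Z_1\chi(Z_1)p_1(1-p_1)]=0. \tag{H.1}
$$
The variables $\mathsf s_\beta$, $\mathsf t^\perp$ and $e_1e_2$ are nonzero and mutually orthogonal. Hence
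$$
r=(1-\kappa)\mathsf t^\perp-\kappa e_1e_2,\qquad \kappa=\frac{\mathbb E(\mathsf t^\perp)^2}{\mathbb E(\mathsf t^\perp)^2+\mathbb E(e_1e_2)^2}\in(0,1).
$$
Since $\mathbb E[Z_1(B-p_2)]=0$, we obtain $\mathcal D(0)=(1-\kappa)\mathbb E[Z_1\chi(Z_1)]$.

The function $\chi(z)/z$ is strictly increasing in $|z|$, while $\operatorname{expit}(z)\operatorname{expit}(-z)$ is strictly decreasing in $|z|$. They are therefore strictly negatively correlated under the probability density $z^2e^{-z^2/2}/\sqrt{2\pi}$. Their product has mean zero by (H.1), so the mean of $\chi(z)/z$ is positive. That mean is $\mathbb E[Z_1\chi(Z_1)]$, which proves $\mathcal D(0)>0$. ∎
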